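\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Impact of Coverage Patterns on Equilibrium Uniqueness\\ in Linear Spectrum Sharing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service providers (SPs) that share a band rarely cover the same area. Mu, Xie, Kadota, and Berry modeled two such SPs as Cournot competitors with linear demand and linear latency. They stated that the Nash equilibrium is always unique and gave a proof for symmetric markets. We extend their model to any number of SPs and determine exactly which coverage patterns have this property. Two sub-markets are said to conflict if some SP covers both. The pure equilibrium is unique for every bandwidth and all sub-market sizes if and only if the conflict graph has no induced path or cycle on four vertices. This holds for all two-SP markets and all nested coverage patterns, although the potential function need not be concave. It fails for three SPs in a row. With the total market size normalized to one, we also show that a bandwidth of at least $1/2$ gives uniqueness for every pattern, and that no smaller constant does. Finally, we find the equilibrium in closed form for any number of SPs with dedicated areas of arbitrary sizes and one common overlapping area.
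\end{abstract}

\section{Introduction}
When service providers (SPs) use a common band, the customers of one SP congest the service of the others. Market models of this effect \cite{nguyen,berry} help a regulator predict the consequences of releasing spectrum. Such predictions are easiest to use when the market has only one equilibrium.

Mu, Xie, Kadota, and Berry \cite{mu} brought geography into these models. They consider two SPs, each with a dedicated area, and one area that both can serve. Their main result \cite[Theorem~1]{mu} states that the Nash equilibrium is unique for every bandwidth and all sizes of the three areas. The proof and the equilibrium formulas are given for dedicated areas of equal size. This raises the question of whether uniqueness is a general feature of their model or depends on how the areas overlap.

We answer this question for any number of SPs with arbitrary overlaps. We keep the other assumptions of \cite{mu}: Cournot competition in pure strategies, one shared band, linear latency, and linear demand with the same highest valuation in every area. We obtain the following results.
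\begin{itemize}
\item A coverage pattern has a unique equilibrium for all bandwidths and sub-market sizes if and only if its conflict graph has no induced path or cycle on four vertices (Theorem~\ref{thm:main}). For every other pattern and every sufficiently small bandwidth, some sizes give several equilibria.
\item If each SP has a dedicated area, the condition says that the sets of SPs covering any two areas are disjoint or nested (Corollary~\ref{cor:nested}). All two-SP markets have a unique equilibrium, but some three-SP markets do not.
\item For a total market size of one, a bandwidth $W\ge 1/2$ guarantees uniqueness under every pattern. The constant $1/2$ is best possible when the number of SPs is unrestricted (Theorem~\ref{thm:band}).
\item For any number of SPs with dedicated areas of arbitrary sizes and a single area common to all of them, we give the equilibrium in closed form (Theorem~\ref{thm:star}). This proves the order of entry into the overlapping area that was observed numerically in \cite{mu}.
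\end{itemize}

The closest earlier work is \cite{mu}, whose model and potential function we extend. The multi-SP models in \cite{nguyen,berry,zai} have a single pool of customers. In network Cournot competition \cite{abolhassani,bimpikis,hajiaghayi}, firms have access to different markets, but each price depends only on the supply in its own market. Linear demand and convex costs then give a concave potential \cite{abolhassani}. In our setting, interference between sub-markets can destroy concavity. Uniqueness in network games is usually derived from a lowest-eigenvalue, monotonicity, or P-matrix condition \cite{bkd,parise,naghizadeh}. The P-matrix condition is also necessary if uniqueness is required for all intercepts of the best responses \cite{naghizadeh}. For our game it amounts to strict concavity of the potential, which can fail even with two SPs. We use a concavity argument in the spirit of \cite{bkd} for Theorem~\ref{thm:band}, with an example modeled on the specialized equilibria of \cite{bk}. The graphs in Theorem~\ref{thm:main} are known as trivially perfect or quasi-threshold graphs \cite{wolk,golumbic,yan}. The same two forbidden subgraphs appear in \cite{misiak}, together with the claw, as consequences of an eigenvalue bound; we assume no such bound. Our estimate across cuts in Lemma~\ref{lem:cut} adapts the idea behind the Nash-Williams bound on electrical resistance \cite{nashwilliams}.

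\section{Market Model}
There are $N$ SPs, each with one access point (AP), and all use a band of bandwidth $W>0$. Customers are non-atomic and are grouped into sub-markets according to which APs reach them. Let $V$ be the set of sub-markets, and let $S_v\subseteq\{1,\dots,N\}$ be the set of SPs that cover $v\in V$. The sets $S_v$ are nonempty and distinct, and we call their collection the \emph{coverage pattern}. Sub-market $v$ has size $m_v>0$, with $\sum_v m_v=1$. Areas without customers are left out of $V$.

Two sub-markets \emph{conflict} if some AP reaches both. Put $K_{vw}=1$ if $S_v\cap S_w\neq\emptyset$ and $K_{vw}=0$ otherwise, so that $K_{vv}=1$. The \emph{conflict graph} $\G$ has vertex set $V$ and joins distinct $v,w$ when $K_{vw}=1$.

SP $i$ chooses a quantity $q_{iv}\ge0$ in each sub-market that it covers, subject to $\sum_i q_{iv}\le m_v$. Throughout, a pair of indices $iv$ ranges over $i\in S_v$. The delivered price and the latency cost in $v$ are, respectively,
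\[
1-\frac{1}{m_v}\sum_i q_{iv}
\qquad\text{and}\qquad
\frac1W\sum_w K_{vw}\sum_i q_{iw}.
\]
Thus a customer is delayed by every user within range of an AP that reaches this customer, which is the carrier-sensing rule of \cite{mu}. The service price $p_v$ is the delivered price minus the latency cost, and SP $i$ earns $R_i=\sum_v q_{iv}p_v$. A \emph{Nash equilibrium} is a feasible profile at which no SP can raise its revenue by a feasible change of its own quantities. The pattern $\{1\},\{1,2\},\{2\}$ gives exactly the game in \cite{mu}.

It is convenient to measure quantities per unit of bandwidth. Define
\[
x_{iv}=\frac{q_{iv}}{W},\qquad d_v=\frac{W}{m_v},\qquad X_v=\sum_i x_{iv},\qquad t_i=\sum_v x_{iv}.
\]
The size constraints become $d_vX_v\le1$, and the service prices are
\begin{equation}\label{eq:price}
p_v=r_v-d_vX_v,\qquad\text{where } r_v=1-\sum_w K_{vw}X_w .
\end{equation}
Every positive vector $(d_v)$ comes from a market: take $W=(\sum_v 1/d_v)^{-1}$ and $m_v=W/d_v$. For other vectors $y,z$, we write $Y_v,Z_v$ for their sub-market totals. The symbols $r_v,p_v,t_i$ always refer to $x$. We also write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

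Finally, let
\begin{align}
E(z)&=\sum_v d_vZ_v^2+\sum_{i,v}d_vz_{iv}^2+\sum_i\Big(\sum_v z_{iv}\Big)^2,\label{eq:E}\\
Q(z)&=Z^TKZ+E(z),\qquad \Phi(x)=\sum_{i,v}x_{iv}-\tfrac12Q(x).\label{eq:Phi}
\end{align}
The sub-markets covered by one SP conflict pairwise, so
\begin{equation}\label{eq:grad}
\frac1W\frac{\partial R_i}{\partial x_{iv}}=p_v-d_vx_{iv}-t_i=\frac{\partial\Phi}{\partial x_{iv}}.
\end{equation}
Hence $W\Phi$ is an exact potential \cite{monderer}. For two SPs it is the potential used in \cite{mu}.

\section{Main Results}
We begin with the coverage patterns that guarantee a unique equilibrium. We then find the bandwidth that guarantees uniqueness under all patterns, and finally compute the equilibrium when there is one overlapping area.

\subsection{Equilibrium}
Let $P_4$ and $C_4$ denote the path and the cycle on four vertices.

\begin{theorem}[Coverage patterns with a unique Nash equilibrium]\label{thm:main}
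A Nash equilibrium exists for every coverage pattern, bandwidth, and choice of sub-market sizes. Moreover:
\begin{enumerate}
\item If $\G$ has no induced $P_4$ or $C_4$, the equilibrium is unique for every $W>0$ and all sub-market sizes.
\item If $\G$ has an induced $P_4$ or $C_4$, then for every sufficiently small $W>0$ there are sub-market sizes with at least two equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
The main obstacle is that $\Phi$ need not be concave. For two SPs, let $z$ equal $1$ in both dedicated coordinates and $-1$ in both overlapping coordinates. Then $Z^TKZ=-2$, while $E(z)\to0$ as $W\to0$. For part~1 we therefore compare equilibria directly. We view one equilibrium as a current in an electrical network and use it to show that no other equilibrium has a higher potential. For part~2 we construct two peaks of $\Phi$ separated by a valley. Both parts use the following lemma.

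\begin{lemma}\label{lem:kkt}
A vector $x\ge0$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:kkt}
d_vx_{iv}=(p_v-t_i)^+\qquad\text{for all } v\in V,\ i\in S_v.
\end{equation}
Every local maximizer of $\Phi$ on the nonnegative orthant is an equilibrium, and a global maximizer exists.
\end{lemma}
In particular, the size constraints can be ignored from now on.
\begin{proof}
By \eqref{eq:grad}, condition \eqref{eq:kkt} is the first-order condition for $\Phi$ on the orthant. At an equilibrium, an SP can always lower a positive quantity. So $x_{iv}>0$ implies that \eqref{eq:grad} is nonnegative, whence $p_v>0$ and $d_vX_v<1$. No size constraint binds, and \eqref{eq:kkt} follows.

Conversely, \eqref{eq:kkt} gives $p_v>0$ whenever $X_v>0$, so $x$ is feasible. If $z$ is supported on the coordinates of one SP, then $Z^TKZ=(\sum_vZ_v)^2$. Thus $\Phi$ is strictly concave in each SP's quantities, and \eqref{eq:kkt} implies that every SP plays a best response. Finally, $Q(x)\ge(\min_v d_v)\|x\|^2$ for $x\ge0$, so $\Phi$ tends to $-\infty$ at infinity on the orthant and attains its maximum.
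\end{proof}

This proves existence. We also record that, at an equilibrium,
\begin{equation}\label{eq:order}
x_{iv}>0\quad\Longrightarrow\quad 0<t_i<p_v<r_v .
\end{equation}

\medskip
\emph{Case 1: $\G$ has no induced $P_4$ or $C_4$.} We use the following classical result \cite{wolk,golumbic,yan}. A finite graph has no induced $P_4$ or $C_4$ if and only if there is a rooted forest on its vertex set such that two distinct vertices are adjacent exactly when one is an ancestor of the other.

Fix such a forest for $\G$. A vertex is not counted among its own ancestors or siblings, and siblings are children of the same parent. Let $T_v$ consist of $v$ and its descendants. Fix an equilibrium $x$ and put $B_v=\sum_{w\in T_v}X_w$. By \eqref{eq:price}, if $c$ is a child of $v$, then
\begin{equation}\label{eq:step}
r_c-r_v=\sum_{c'\text{ sibling of }c}B_{c'}\ \ge 0 .
\end{equation}

\begin{lemma}\label{lem:leaf}
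At any equilibrium $x$, the totals $X_w$ along a path from a root to a leaf sum to less than $1$, and $B_v>0$ for every $v$.
\end{lemma}
The reason is that the leaves, which are locally the least congested sub-markets, are always served.
\begin{proof}
If some $w$ on the path has $X_w>0$, the sum is at most $1-r_w$, which is less than $1$ by \eqref{eq:order}. Otherwise the sum is zero.

Now suppose that $X_v=0$ at a leaf $v$. The first claim gives $p_v=r_v>0$. Take $i\in S_v$. By \eqref{eq:kkt}, $t_i\ge p_v>0$, so $x_{iw}>0$ for some $w\ne v$. This $w$ conflicts with the leaf $v$ and is therefore an ancestor of $v$. By \eqref{eq:order} and \eqref{eq:step}, $t_i<r_w\le r_v=p_v$, a contradiction. Since each $T_v$ contains a leaf, $B_v>0$.
\end{proof}

Split the sub-markets into
\[
O=\{v:r_v\le0\},\qquad P=\{v:r_v>0\}.
\]
By \eqref{eq:step}, all ancestors of a vertex of $O$ lie in $O$. By \eqref{eq:order}, $X_v=0$ on $O$. Let $F$ be the set of vertices of $P$ with no ancestor in $P$. Then $P$ is the disjoint union of the trees $T_j$ with $j\in F$, and
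\begin{equation}\label{eq:top}
r_v=1-B_v\quad(v\in O\cup F),\qquad
B_v=\sum_{j\in F\cap T_v}B_j\ \ge1\quad(v\in O).
\end{equation}
For $j\in F$, define the interval $I_j=(0,r_j)$. For $c\in P\setminus F$ with parent $v$, define $I_c=(r_v,r_c)$, which may be empty. We write $|I_v|$ for the length of $I_v$.

Let $y\ge0$ be any other profile. Put $z=y-x$ and $\beta_v=\sum_{w\in T_v}Z_w$, so that $B_v+\beta_v=\sum_{w\in T_v}Y_w\ge0$. By \eqref{eq:grad} and \eqref{eq:kkt}, the derivative $\partial\Phi/\partial x_{iv}$ at $x$ equals $-(t_i-p_v)^+$, which vanishes when $x_{iv}>0$. Expanding the quadratic $\Phi$ around $x$ gives
\begin{equation}\label{eq:expand}
2\big(\Phi(x)-\Phi(y)\big)=Z^TKZ+D,\qquad
D:=E(z)+2\sum_{i,v}(t_i-p_v)^+y_{iv}.
\end{equation}

\begin{lemma}\label{lem:cut}
For every $y\ge0$,
\begin{equation}\label{eq:cut}
D\ \ge\ \sum_{i,v:\,x_{iv}=0}d_vy_{iv}^2+\sum_{v\in P}|I_v|\frac{\beta_v^2}{B_v}+2\sum_{v\in O}(B_v-1)Y_v .
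\end{equation}
Suppose that equality holds, that $v\in P$, and that $\beta$ vanishes at $v$ and at all ancestors of $v$ in $P$. Then $y_{iv}=x_{iv}$ for every $i$ with $x_{iv}>0$.
\end{lemma}
The middle sum in \eqref{eq:cut} will offset the negative part of $Z^TKZ$.
\begin{proof}
Build a directed network whose nodes have heights. Each $v\in V$ has a source node of height $r_v$ and a market node of height $p_v$. Each SP $i$ has a node of height $t_i$, and there is one sink of height $0$. The arcs $a$, their resistances $\rho_a$, and two flows $f,g$ are as follows:
\[
\begin{array}{l|ccc}
\text{arc } a&\rho_a&f_a&g_a\\ \hline
\text{source }v\to\text{market }v&d_v&X_v&Y_v\\
\text{market }v\to\text{SP }i\quad(i\in S_v)&d_v&x_{iv}&y_{iv}\\
\text{SP }i\to\text{sink}&1&t_i&\sum_vy_{iv}
\end{array}
\]
Both flows are nonnegative and are conserved at the market and SP nodes. Let $\Delta_a$ be the height of the tail of $a$ minus the height of its head. By \eqref{eq:price} and \eqref{eq:kkt}, $\rho_af_a=\Delta_a^+$ on every arc. Only arcs from a market to an SP can have $\Delta_a<0$. Therefore
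\[
D=\sum_a\big[\rho_a(g_a-f_a)^2+2\Delta_a^-g_a\big].
\]

Let $\lambda$ be a real number that is not the height of any node. Say that an arc \emph{descends} if its tail is above $\lambda$ and its head is below $\lambda$, and that it \emph{ascends} in the opposite situation. Descending arcs have $f_a>0$, and ascending arcs have $f_a=0$. Set
\[
e(\lambda)=\sum_{a\text{ descends}}\frac{(g_a-f_a)^2}{f_a}+2\sum_{a\text{ ascends}}g_a .
\]
Since $\rho_a=\Delta_a/f_a$ when $f_a>0$, we have
\begin{equation}\label{eq:layer}
D=\sum_{a:\,f_a=0}\rho_ag_a^2+\int_{-\infty}^{\infty}e(\lambda)\,d\lambda .
\end{equation}
The first sum here is at least the first sum in \eqref{eq:cut}.

Suppose $\lambda<0$. If $r_v<\lambda$, all arcs out of market node $v$ ascend, because $p_v\le r_v$ and $t_i\ge0$. Thus $e(\lambda)\ge2\sum_{v:\,r_v<\lambda}Y_v$. Integrating over $\lambda<0$ and using \eqref{eq:top} gives the last term of \eqref{eq:cut}.

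Suppose $\lambda>0$. By \eqref{eq:step}, the set $\{w:r_w>\lambda\}$ is the disjoint union of the trees $T_v$ with $\lambda\in I_v$. Sub-markets in different trees of this union do not conflict, so no SP covers sub-markets in two of them. For each such $v$, let $A_v$ consist of
\begin{itemize}
\item all source nodes of $T_v$,
\item the market nodes of $T_v$ that are above $\lambda$, and
\item the nodes above $\lambda$ of SPs that cover some sub-market in $T_v$.
\end{itemize}
These sets are disjoint, all their nodes are above $\lambda$, and no arc joins two of them. They also contain every node above $\lambda$. For source and market nodes this follows from $p_w\le r_w$. An SP with $t_i>\lambda>0$ serves some $w$, and then $r_w>\lambda$ by \eqref{eq:order}. Consequently, the descending arcs are exactly the arcs that leave some $A_v$, and the ascending arcs are exactly those that enter some $A_v$.

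Let $e_v(\lambda)$ be the part of $e(\lambda)$ due to arcs that leave or enter $A_v$. Let $\kappa\ge0$ be the total $g$-flow entering $A_v$. No $f$-flow enters $A_v$. By conservation, the leaving arcs carry total $f$-flow $B_v$ and total $g$-flow $B_v+\beta_v+\kappa$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
e_v(\lambda)\ge\frac{(\beta_v+\kappa)^2}{B_v}+2\kappa
=\frac{\beta_v^2+\kappa^2+2\kappa(B_v+\beta_v)}{B_v}\ge\frac{\beta_v^2}{B_v}.
\end{equation}
Integrating over $\lambda\in I_v$ and summing over $v\in P$ proves \eqref{eq:cut}.

For the last claim, note that $e_w(\lambda)$ is constant between consecutive heights. Equality in \eqref{eq:cut} therefore forces $e_w(\lambda)=\beta_w^2/B_w$ for all $w\in P$ and all $\lambda\in I_w$ that are not heights. If $x_{iv}>0$, choose $\lambda\in(t_i,p_v)$ that is not a height. Then $0<\lambda<r_v$, so $\lambda\in I_w$, where $w$ is $v$ or an ancestor of $v$ in $P$. The arc from market $v$ to SP $i$ leaves $A_w$, and $e_w(\lambda)=0$. Hence $y_{iv}=x_{iv}$.
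\end{proof}

Let $U_v$ be the sum of $Y_w$ over the ancestors $w$ of $v$. Let $\Pi$ be the set of unordered pairs $\{c,c'\}$ of siblings whose parent lies in $P$.

\begin{lemma}\label{lem:gap}
For every $y\ge0$,
\begin{align}
2\big(\Phi(x)-\Phi(y)\big)\ \ge{}&\sum_{i,v:\,x_{iv}=0}d_vy_{iv}^2+\sum_{j\in F}\frac{(\beta_j+B_jU_j)^2}{B_j}
+\sum_{\{c,c'\}\in\Pi}B_cB_{c'}\Big(\frac{\beta_c}{B_c}-\frac{\beta_{c'}}{B_{c'}}\Big)^2\nonumber\\
&+\sum_{v\in O}(B_v-1)\,Y_v\,(2-Y_v-2U_v).\label{eq:gap}
\end{align}
Equality holds if and only if it holds in \eqref{eq:cut}.
\end{lemma}
This inequality takes the place of concavity in the rest of the argument.
\begin{proof}
Two vertices of $T_j$ fail to conflict exactly when they lie in $T_c$ and $T_{c'}$ for a pair of siblings $c,c'$ in $T_j$, and this pair is unique. Also, $Z=Y$ on $O$, and the vertices of $O$ that conflict with a given vertex of $T_j$, $j\in F$, are the ancestors of $j$. Hence
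\[
Z^TKZ=\sum_{j\in F}(\beta_j^2+2\beta_jU_j)-2\sum_{\{c,c'\}\in\Pi}\beta_c\beta_{c'}+\sum_{v\in O}Y_v(Y_v+2U_v).
\]
By \eqref{eq:step} and \eqref{eq:top},
\[
\sum_{v\in P}|I_v|\frac{\beta_v^2}{B_v}=\sum_{j\in F}\Big(\frac{\beta_j^2}{B_j}-\beta_j^2\Big)
+\sum_{\{c,c'\}\in\Pi}\Big(\frac{B_{c'}}{B_c}\beta_c^2+\frac{B_c}{B_{c'}}\beta_{c'}^2\Big).
\]
Insert these two identities into \eqref{eq:expand} and \eqref{eq:cut}. The terms indexed by $\Pi$ form the third sum in \eqref{eq:gap}. The terms indexed by $F$ and $O$ add up to
\begin{equation}\label{eq:rest}
\sum_{j\in F}\Big[\frac{(\beta_j+B_jU_j)^2}{B_j}-B_jU_j^2\Big]+\sum_{v\in O}Y_v\big(Y_v+2U_v+2B_v-2\big).
\end{equation}
Telescoping along the path from the root to $j$ shows that $U_j^2$ is the sum of $Y_v(Y_v+2U_v)$ over the ancestors $v$ of $j$. Thus, by \eqref{eq:top},
\[
\sum_{j\in F}B_jU_j^2=\sum_{v\in O}B_vY_v(Y_v+2U_v).
\]
Substituting this into \eqref{eq:rest} gives the second and fourth sums in \eqref{eq:gap}. The only inequality used was \eqref{eq:cut}.
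\end{proof}

Now let $y$ also be an equilibrium. Lemma~\ref{lem:leaf}, applied to $y$, gives $U_v+Y_v<1$ for all $v$. Since $B_v\ge1$ on $O$, every term on the right of \eqref{eq:gap} is nonnegative, and so $\Phi(x)\ge\Phi(y)$. Exchanging $x$ and $y$ gives $\Phi(x)=\Phi(y)$. Hence all these terms vanish, and equality holds in \eqref{eq:cut}.

The first sum shows that $y_{iv}=0$ whenever $x_{iv}=0$. In particular, $y$ and $x$ both vanish on $O$, so $U_j=0$ for $j\in F$. The second sum then gives $\beta_j=0$ for $j\in F$. We proceed down each tree. Suppose that $\beta$ vanishes at $v\in P$ and at its ancestors in $P$. By Lemma~\ref{lem:cut} and the first sum, $y_{iv}=x_{iv}$ for all $i\in S_v$. Thus $Z_v=0$, and the values $\beta_c$ at the children of $v$ sum to zero. By the third sum, the ratios $\beta_c/B_c$ at these children are all equal, so they are all zero. By induction, $y=x$. This proves part~1.

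\medskip
\emph{Case 2: $\G$ has an induced $P_4$ or $C_4$.} Label four of the sub-markets $1,2,3,4$ so that
\[
K_{12}=K_{23}=K_{34}=1,\qquad K_{13}=K_{24}=0 .
\]
The value of $K_{14}$ will not matter. The sets $S_2\cap S_3$, $S_2\setminus S_3\supseteq S_1\cap S_2$, and $S_3\setminus S_2\supseteq S_3\cap S_4$ are all nonempty. We make sub-markets $2$ and $3$ large, $1$ and $4$ small, and all others smaller still:
\begin{equation}\label{eq:sizes}
d_2=d_3=\varepsilon^2,\qquad d_1=\frac1\varepsilon,\qquad d_4=\frac1{\omega\varepsilon},\qquad d_v=\frac1{\varepsilon^2}\ \text{ otherwise}.
\end{equation}
The constant $\omega>0$ is chosen below, independently of $\varepsilon$.

Write $x=\xi+\zeta$, where $\xi$ is supported on sub-markets $2,3$ and $\zeta$ on the others. Let $S=S_2\cup S_3$, and put
\[
\hat t_i=\sum_v\xi_{iv},\qquad b_{iv}(\xi)=1-K_{v2}X_2-K_{v3}X_3-\hat t_i,\qquad
\Psi(\xi)=\sum_{i\in S}\hat t_i-\frac12\Big(\sum_{i\in S}\hat t_i\Big)^2-\frac12\sum_{i\in S}\hat t_i^{\,2}.
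\]
Expanding \eqref{eq:Phi} gives
\begin{equation}\label{eq:split}
\Phi(x)=\Psi(\xi)-\frac{\varepsilon^2}{2}\big(X_2^2+X_3^2+\|\xi\|^2\big)+\sum_{v\ne2,3}\sum_i b_{iv}(\xi)\zeta_{iv}-\frac12Q(\zeta).
\end{equation}
Let $\tau=1/(|S|+1)$. The function $\Psi$ is strictly concave in $(\hat t_i)_{i\in S}$, and it attains its maximum $\Psi^*$ over $\xi\ge0$ exactly on
\[
M=\{\xi\ge0:\hat t_i=\tau\text{ for all }i\in S\}.
\]
On $M$ we have $X_2+X_3=1-\tau$ and $X_2,X_3\ge\tau$. The value $h=X_2$ ranges over $[h_-,h_+]$, where $h_-=\tau|S_2\setminus S_3|<h_+=\tau|S_2|$. Let $h_0$ be the midpoint of this interval.

For $v\neq2,3$, define
\begin{equation}\label{eq:phi}
\varphi_v(\xi)=\max_{\eta\in\mathbb R_{\ge0}^{S_v}}\Big[\sum_ib_{iv}(\xi)\eta_i-\frac12\Big(\sum_i\eta_i\Big)^2-\frac12\|\eta\|^2\Big].
\end{equation}
This function is finite and convex on the whole space, hence continuous. For $\xi\ge0$ we have $b_{iv}\le1$, so $0\le\varphi_v\le1/2$.

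On $M$, the coefficients for $v=1$ and $v=4$ are
\[
b_{i1}=1-h-\tau\mathbf 1_{\{i\in S\}}\ge X_3>0,\qquad
b_{i4}=h+\tau-\tau\mathbf 1_{\{i\in S\}}\ge X_2>0 .
\]
So on $M$ the functions $\varphi_1,\varphi_4$ depend only on $h$, and the maximizers in \eqref{eq:phi} are nonzero. It follows that $\varphi_1(h)$ is strictly decreasing and $\varphi_4(h)$ is strictly increasing. Next, the maximizer at $h_0$ satisfies a first-order equation in one of its positive coordinates. That equation fails at $h_\pm$, so the same vector is not optimal there. Since the objective is affine in $h$, we obtain
\[
\varphi_v(h_-)+\varphi_v(h_+)>2\varphi_v(h_0),\qquad v=1,4 .
\]
Choose
\[
\omega=\frac{\varphi_1(h_-)-\varphi_1(h_+)}{\varphi_4(h_+)-\varphi_4(h_-)}>0,\qquad \varphi=\varphi_1+\omega\varphi_4 .
\]
Then, on $M$,
\begin{equation}\label{eq:valley}
\varphi(h_-)=\varphi(h_+)>\varphi(h_0).
\end{equation}

We first bound $\Phi$ from above on the slice $X_2=h_0$. For $\zeta\ge0$, we have $Q(\zeta)\ge\sum_{v\ne2,3}d_v(X_v^2+\sum_i\zeta_{iv}^2)$. Taking $\eta_i=d_v\zeta_{iv}$ in \eqref{eq:phi}, we deduce from \eqref{eq:split} that
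\[
\Phi(x)\le\Psi(\xi)+\sum_{v\neq2,3}\frac{\varphi_v(\xi)}{d_v}\le\Psi(\xi)+\varepsilon\varphi(\xi)+\frac{|V|\varepsilon^2}{2}\qquad(x\ge0).
\]
Let $\xi^\varepsilon$ maximize $\Psi+\varepsilon\varphi$ over $\{\xi\ge0:X_2=h_0\}$. It exists because $\varphi$ is bounded and continuous and $\Psi\to-\infty$ at infinity on the orthant. The slice meets $M$, so $\Psi(\xi^\varepsilon)\ge\Psi^*-\varepsilon(1+\omega)/2$. As $\varepsilon\to0$, the points $\xi^\varepsilon$ therefore stay bounded, and all their limit points lie in $M$ and have $X_2=h_0$. Hence $\varphi(\xi^\varepsilon)\to\varphi(h_0)$, and
\begin{equation}\label{eq:upper}
\max\{\Phi(x):x\ge0,\ X_2=h_0\}\le\Psi^*+\varepsilon\varphi(h_0)+o(\varepsilon).
\end{equation}

Now fix $\xi^\pm\in M$ with $X_2=h_\pm$. Extend $\xi^\pm$ to a profile $x^\pm$ by using $1/d_v$ times the maximizer of \eqref{eq:phi} in sub-markets $v=1,4$, and zero in the remaining ones. Then $\zeta=O(\varepsilon)$, so the terms of $Q(\zeta)$ without a factor $d_v$ are $O(\varepsilon^2)$. By \eqref{eq:split},
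\begin{equation}\label{eq:lower}
\Phi(x^\pm)=\Psi^*+\varepsilon\varphi(h_\pm)+O(\varepsilon^2).
\end{equation}

The function $\Phi$ attains a maximum on each of the closed sets $\{x\ge0:X_2\le h_0\}$ and $\{x\ge0:X_2\ge h_0\}$. By \eqref{eq:valley}--\eqref{eq:lower}, for all small $\varepsilon$ neither maximizer has $X_2=h_0$. They are thus distinct local maximizers on the orthant, and both are equilibria by Lemma~\ref{lem:kkt}. The bandwidth $W=(\sum_v1/d_v)^{-1}$ given by \eqref{eq:sizes} is positive and continuous in $\varepsilon$, and it tends to $0$ with $\varepsilon$. So every sufficiently small bandwidth occurs. This proves part~2.
\end{proof}

The graph condition takes a simple form when, as in \cite{mu}, every SP has customers that only it can reach. Call a sub-market $v$ \emph{dedicated} if $|S_v|=1$. Call a pattern \emph{nested} if, of any two intersecting sets $S_v$ and $S_w$, one contains the other.

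\begin{corollary}\label{cor:nested}
Every nested pattern, and in particular every pattern with two SPs, has a unique equilibrium for all bandwidths and sizes. If every SP has a dedicated sub-market, then only nested patterns have this property.
\end{corollary}
\begin{proof}
As noted at the start of Case~2, an induced $P_4$ or $C_4$ gives two intersecting sets, neither of which contains the other. So Theorem~\ref{thm:main}(1) applies to nested patterns. Conversely, suppose that $S_v$ and $S_w$ intersect, with $i\in S_v\setminus S_w$ and $j\in S_w\setminus S_v$. The sub-markets with coverage sets $\{i\},S_v,S_w,\{j\}$ induce a $P_4$, and Theorem~\ref{thm:main}(2) applies.
\end{proof}

\subsection{Bandwidth}
A regulator may have little control over where APs are placed. It can still ensure uniqueness by providing enough spectrum, and the amount needed does not grow beyond a fixed constant as SPs are added.

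\begin{theorem}[Bandwidth that guarantees uniqueness]\label{thm:band}
If $W\ge1/2$, the equilibrium is unique for every number of SPs, every coverage pattern, and all sizes with $\sum_vm_v=1$. For each $0<W<1/2$, some such market has at least two equilibria.
\end{theorem}
\begin{proof}
\emph{Case $W\ge1/2$:} The entries of $K$ lie in $\{0,1\}$, so
\[
Z^TKZ\ge-2\Big(\sum_vZ_v^+\Big)\Big(\sum_vZ_v^-\Big)\ge-\frac12\|Z\|_1^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_vd_vZ_v^2=W\sum_vZ_v^2/m_v\ge W\|Z\|_1^2$. Hence $Q(z)\ge\sum_{i,v}d_vz_{iv}^2$, and $\Phi$ is strictly concave. By Lemma~\ref{lem:kkt}, its maximizer on the orthant is the only equilibrium.

\emph{Case $W<1/2$:} Index $n^2$ SPs by the cells of an $n\times n$ array, with $n\ge2$. For each row and each column, create a sub-market of size $1/(2n)$ covered by the SPs in that row or column. Then $\G$ is the complete bipartite graph between rows and columns, and $d_v=d:=2nW$ for all $v$. Let each SP choose
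\[
u=\frac{1}{(1+d)(n+1)}
\]
in its row and zero in its column. In a row, $p_v-t_i=1-(1+d)nu-u=du$. In a column, $p_v-t_i=1-(n^2+1)u$. Thus \eqref{eq:kkt} holds as soon as $n^2+1\ge(1+2nW)(n+1)$, which is true for large $n$ because $2W<1$. Exchanging rows and columns gives a second equilibrium.
\end{proof}

\subsection{Equilibrium Quantities}
We now consider the direct extension of the market in \cite{mu} to $N\ge2$ SPs. SP $i$ has a dedicated sub-market, also labeled $i$, of size $m_i$. The only other sub-market, labeled $0$, is covered by all SPs. Define
\[
\alpha_i=\frac{m_i}{2(W+m_i)},\qquad \gamma_i=\frac{1}{1+d_0-\alpha_i},\qquad
H(\theta)=\theta+\sum_{i=1}^N\big[\alpha_i+(1-\gamma_i)(\theta-\alpha_i)^+\big].
\]

\begin{theorem}[Equilibrium with one overlapping area]\label{thm:star}
For this pattern, the equilibrium is unique for every $W>0$ and all sizes. The set of SPs that serve the overlapping area is $J=\{k:H(\alpha_k)<1\}$. The equilibrium quantities are
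\begin{equation}\label{eq:star}
q_{ii}=\frac{W\alpha_i(1-\sigma_i)}{1+\sum_k\sigma_k},\qquad q_{i0}=\frac{W\sigma_i}{1+\sum_k\sigma_k},
\end{equation}
where
\begin{equation}\label{eq:theta}
\sigma_i=\gamma_i(\theta^*-\alpha_i)^+,\qquad
\theta^*=\frac{1-\sum_{k=1}^N\alpha_k+\sum_{k\in J}(1-\gamma_k)\alpha_k}{1+\sum_{k\in J}(1-\gamma_k)} .
\end{equation}
The last denominator is positive.
\end{theorem}
\begin{proof}
The pattern is nested, so uniqueness follows from Corollary~\ref{cor:nested}.

We first identify $\theta^*$. For $\theta<1$, consider $(H(\theta)-\theta)/(1-\theta)$. Since $1-\gamma_i(1-\alpha_i)=d_0\gamma_i$, its $i$th summand equals
\[
\frac{\alpha_i}{1-\theta}\quad\text{if }\theta\le\alpha_i,\qquad
\frac{d_0\gamma_i}{1-\theta}+\gamma_i-1\quad\text{if }\theta\ge\alpha_i .
\]
The ratio is therefore continuous and strictly increasing from $0$ to $\infty$ on $(-\infty,1)$. So there is exactly one $\theta^*<1$ with $H(\theta^*)=1$, and $J=\{k:\alpha_k<\theta^*\}$. The affine function
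\[
\theta\mapsto\theta+\sum_k\alpha_k+\sum_{k\in J}(1-\gamma_k)(\theta-\alpha_k)
\]
equals $1$ at $\theta^*$. At $\theta=1$ it equals $1+\sum_{k\notin J}\alpha_k+\sum_{k\in J}d_0\gamma_k>1$. Its slope is thus positive, and solving for $\theta^*$ gives \eqref{eq:theta}. Also, $\theta^*<1$ implies $0\le\sigma_i<1$.

It remains to check \eqref{eq:kkt}. Put $u=1/(1+\sum_k\sigma_k)$. The profile \eqref{eq:star} has $x_{ii}=\alpha_i(1-\sigma_i)u>0$, $x_{i0}=\sigma_iu$, and $X_0=1-u$. Since $2(1+d_i)\alpha_i=1$, in dedicated sub-market $i$ we have
\[
p_i-t_i-d_ix_{ii}=(1-\sigma_i)u-2(1+d_i)x_{ii}=0 .
\]
Using $(d_0-\alpha_k)\gamma_k=1-\gamma_k$ and $H(\theta^*)=1$, we get
\[
p_0=u\Big[1-\sum_k\alpha_k-\sum_k(d_0-\alpha_k)\sigma_k\Big]=u\theta^*,\qquad
p_0-t_i=u\big[\theta^*-\alpha_i-(1-\alpha_i)\sigma_i\big].
\]
The last expression equals $ud_0\sigma_i=d_0x_{i0}$ for $i\in J$, and it is nonpositive for $i\notin J$.
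\end{proof}

Order the SPs so that $m_1\le\dots\le m_N$, and hence $\alpha_1\le\dots\le\alpha_N$. Since $\theta^*<1+d_0$, the ratio $(\theta^*-\alpha)/(1+d_0-\alpha)$ decreases in $\alpha$. Therefore $q_{10}\ge\dots\ge q_{N0}$: an SP with a smaller dedicated area enters the overlap no later and serves at least as many customers there. The overlap is served if and only if $\alpha_1+\sum_k\alpha_k<1$. For $N=2$, this condition reads
\[
W>\frac{\sqrt{m_2^2+8m_1m_2}-m_2}{4}.
\]
When $m_1=m_2$, it reduces to the threshold $W>m_1/2$ of \cite{mu}.

\section{Numerical Results}
The following two examples are exact and can be checked directly against \eqref{eq:kkt}.

\subsection{Two Asymmetric SPs}
Take $m_1=0.1$, $m_2=0.4$, $m_0=0.5$, and $W=0.1$ in Theorem~\ref{thm:star}. Then $\alpha_1=1/4$, $\alpha_2=2/5$, $J=\{1\}$, and $\sigma_1=1/9$. The unique equilibrium is
\[
q_{11}=0.02,\qquad q_{10}=0.01,\qquad q_{20}=0,\qquad q_{22}=0.036 .
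\]
Only the smaller SP serves the overlapping area, which cannot happen in a symmetric market.

\subsection{Three SPs in a Row}
Place three APs along a street so that the middle SP overlaps with both outer SPs. Let the sub-markets have coverage sets $\{1\},\{1,2\},\{2,3\},\{3\}$ and sizes $0.05$, $0.45$, $0.45$, $0.05$, and let $W=0.05$. The conflict graph is $P_4$. Consider the following profile, in which all entries except $d_v$ are in units of $1/220$:
\[
\begin{array}{c|cccc|c}
S_v&\{1\}&\{1,2\}&\{2,3\}&\{3\}&t_i\\ \hline
d_v&1&1/9&1/9&1&\\ \hline
x_{1v}&10&57&-&-&67\\
x_{2v}&-&66&0&-&66\\
x_{3v}&-&-&0&55&55\\ \hline
r_v&87&87&42&165&\\
p_v&77&220/3&42&110&
\end{array}
\]
Each positive quantity satisfies $d_vx_{iv}=p_v-t_i$, and the price in sub-market $\{2,3\}$ is below both $t_2$ and $t_3$. So this profile is an equilibrium, and its mirror image is a second one. In each of them, an area holding $45\%$ of the customers receives no service. In the equilibrium shown, SP3 earns $11/9$ times the revenue of SP1, although their positions are symmetric. Thus two is the largest number of SPs for which uniqueness holds without further conditions.

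\section{Conclusions}
For Cournot competition over a shared band with the linear demand and latency of \cite{mu}, we determined all coverage patterns whose equilibrium is unique for every bandwidth and all sub-market sizes. They are the patterns whose conflict graph has no induced $P_4$ or $C_4$. Under any other pattern, scarce spectrum leads to several equilibria for suitable sizes, and these may differ in which areas are served. A bandwidth of at least half the total market size rules this out, and the constant cannot be lowered in general. Our argument uses both linearity and the common demand intercept across sub-markets. It does not address nonlinear demand or valuations that differ between areas.

\end{document}
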